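# A Feasible Topkis–Veinott Method for Subanalytic Problems: Superlinear Convergence under a Second-Order Condition and No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birge, Qi and Wei proved that their variant of the Topkis–Veinott method converges to a Fritz John (FJ) point under a second-order condition, without a constraint qualification. They gave no rate. We add an extrapolation step to their method, keeping feasibility, descent and their convergence theorems. Suppose that the data are $C^2$ and subanalytic, and that an accumulation point satisfies the subspace form of their condition FJ1-SSOSC. Under their bounds on the parameters, we prove that (i) the entire sequence converges R-superlinearly, and (ii) its limit is a strict local minimizer over the closure of the strictly feasible set. The limit may be the tip of a cusp of any order, with no Karush–Kuhn–Tucker multiplier. A feasible point within distance $\varepsilon$ of the limit is found with $O(\log(1/\varepsilon))$ convex quadratic programs and either $O(\log(1/\varepsilon))$ first-order or $O(\log\log(1/\varepsilon))$ second-order evaluations. The original method is proved to be sublinear at every such cusp of order greater than two.

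**Key Words.** Constrained optimization, feasible directions, Fritz John point, cusp, superlinear convergence.

**AMS subject classification.** 90C30, 65K05, 32B20.

## 1. Introduction

We study the problem

$$\min\{f_0(x)\mid x\in X\},\qquad X=\{x\in\Re^n\mid f_i(x)\le 0,\ i\in I\}, \tag{1.1}$$

where $I=\{1,\dots,m\}$ and the functions $f_i$, $i\in I^0=I\cup\{0\}$, are $C^1$ on $\Re^n$. Let $I(x)=\{i\in I\mid f_i(x)=0\}$, let $X^s=\{x\mid f_i(x)<0,\ i\in I\}$ be the strictly feasible set, and put

$$FJ(x,\tau,u)=\tau f_0(x)+\sum_{i\in I}u_if_i(x).$$

A point $z\in X$ is a Fritz John (FJ) point if some nonzero $(\tau,u)\ge0$ satisfies

$$\nabla_xFJ(z,\tau,u)=0,\qquad u_if_i(z)=0,\quad i\in I. \tag{1.2}$$

These multipliers form the set $M(z)$. The point is a Karush–Kuhn–Tucker (KKT) point if one of them has $\tau>0$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds exactly when all of them do.

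Birge, Qi and Wei [5] replaced the linear subproblem of Topkis and Veinott [18] by a convex quadratic program (QP). We call their algorithm the BQW method. Its iterates are feasible, their objective values decrease, and all accumulation points are FJ points. The entire sequence converges if an accumulation point satisfies a second-order condition called FJ1-SSOSC. Under a stronger condition, FJ2-SSOSC, the limit is a strict local minimizer. No constraint qualification (CQ) is assumed.

Two examples show what these results leave open. Both are justified in Section 5.

**Example 1.1** The first motivating problem of [5] is

$$\min\ x_1^2+x_2+x_3^2\quad\text{s.t.}\quad x_1+5x_3^2\le0,\quad -x_1-x_2^5\le0.$$

Its solution, the origin, is the tip of a cusp and is not a KKT point. For every choice of parameters allowed in [5], an infinite run of the BQW method needs at least a constant times $\varepsilon^{-3/2}$ iterations to come within $\varepsilon$ of the origin.

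**Example 1.2** For $\min\{x\mid -x^2\le0\}$, the origin is an FJ point satisfying FJ1-SSOSC. The BQW method can converge to it, although it is not a local minimizer.

Thus we ask two questions. (I) Can a feasible descent method converge fast when no CQ holds and no KKT multiplier exists? (II) Can it guarantee minimality of the limit without FJ2-SSOSC?

The fast rates that we know for feasible methods rest on a CQ. Pironneau and Polak [14] obtained linear rates for methods of centers on regular convex problems. The superlinear feasible SQP method of Panier and Tits [13] assumes linear independence of the active gradients, which Qi and Wei [16] relaxed to a weaker CQ. Bolte and Pauwels [6] proved convergence of the moving balls method for semialgebraic data under MFCQ, at a rate that may be sublinear. Without a CQ, the recent Topkis–Veinott method of Li and Milz [12] has an $O(\varepsilon^{-2})$ bound for reducing the FJ residual.

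More is known if feasibility is given up. Anitescu [1] proved superlinear convergence under MFCQ and quadratic growth. Stabilized SQP [8, 20] can dispense with a CQ, but starts near a KKT pair satisfying second-order sufficiency. Izmailov and Solodov [10] treat equality constraints without multipliers by means of 2-regularity; see [3] for the related $p$-factor methods. These local methods do not keep their iterates in $X$. In Example 1.1 this is a severe requirement, since at distance $r$ from the solution $X$ has width of order $r^5$.

We answer both questions for $C^2$ subanalytic data, which include real analytic and $C^2$ semialgebraic data. In (II), minimality is relative to the closure of $X^s$. Our second-order hypothesis, FJ3-SSOSC, is FJ1-SSOSC with its cone enlarged to a subspace. The two conditions coincide under strict complementarity. FJ3-SSOSC holds in both examples above, whereas FJ2-SSOSC fails in both.

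The idea is to measure the depth of the feasible set as a function of the objective level. This function vanishes at the limiting value, in general to an unknown high order. We show that it can be evaluated by solving minimax problems that stay uniformly well conditioned however thin the cusp becomes. Three evaluations then locate its root accurately enough for a superlinear step.

Section 2 states the algorithm. Section 3 shows that it keeps the convergence theorems of [5] under the hypotheses of [5]. Section 4 studies the depth function. Section 5 contains the main result, Theorem 5.1, and the lower bound for the BQW method.

Norms are Euclidean, $\operatorname{supp}(u)=\{i\mid u_i\ne0\}$, and $\Sigma$ is the unit simplex of $\Re^{m+1}$, with coordinates indexed by $I^0$.

## 2. The algorithm

For a level $\ell\in\Re$, define the system $\psi^\ell=(\psi_i^\ell)_{i\in I^0}$ and its maximum by

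$$\psi_0^\ell=f_0-\ell,\qquad \psi_i^\ell=f_i-(f_0-\ell)\quad(i\in I),\qquad \Psi_\ell=\max_{i\in I^0}\psi_i^\ell .$$

Then $|\Psi_\ell-\Psi_{\ell'}|\le|\ell-\ell'|$, and

$$\Psi_\ell(y)\le0\quad\Longrightarrow\quad y\in X\ \text{ and }\ f_0(y)\le\ell. \tag{2.1}$$

The method of centers [9] would use $\max\{f_0-\ell,f_1,\dots,f_m\}$. Subtracting $f_0-\ell$ from the constraints penalizes deviations from the level in both directions. This removes the degeneracy along the axis of a cusp.

**Linearization step** (Pshenichnyi [15]). Let $g=(g_i)_{i\in I^0}$ be a system of $C^1$ functions and $G=\max_i g_i$. At a point $y$, let $(d,\zeta)$ solve the convex QP

$$\min\ \zeta+\tfrac12\|d\|^2\quad\text{s.t.}\quad g_i(y)-G(y)+\nabla g_i(y)^Td\le\zeta,\quad i\in I^0. \tag{2.2}$$

Move to $y+td$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with $G(y+td)\le G(y)+t\zeta/2$.

**Corrector.** The input is a starting point $x$, a level $\ell$ and positive integers $K,N$. There are two versions.

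*First order:* take $N$ linearization steps for $\psi^\ell$.

*Second order* (for $C^2$ data): perform $K$ rounds. In each round, form the quadratic Taylor polynomials of the $\psi_i^\ell$ at the current point, and take $N$ linearization steps for this system of polynomials.

The output is the last point reached.

**Algorithm 1**

(Initialization). Choose a version of the corrector, $\sigma,\rho\in(0,1)$ and $x^1\in X$. Set $K_1=1$, $\delta_0=1$ and $k=1$.

Step 1: Choose weights $c_i^k>0$ and a symmetric positive definite matrix $H_k$. Let $(d^k,v_k)$ solve

$$\begin{array}{ll}\min & v+\frac12d^TH_kd\\ \text{s.t.}&\nabla f_0(x^k)^Td\le c_0^kv,\\ &f_i(x^k)+\nabla f_i(x^k)^Td\le c_i^kv,\quad i\in I.\end{array} \tag{2.3}$$

If $v_k=0$, stop.

Step 2: Put $b_k=f_0(x^k)$. Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$x^k+td^k\in X,\qquad f_0(x^k+td^k)-b_k\le\sigma t\nabla f_0(x^k)^Td^k. \tag{2.4}$$

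Set $Y_k=\emptyset$ and $\Delta_k=1/\ln(k+1)$.

Step 3 (extrapolation): Put $h_k=v_k^2$ and $N_k=K_k\lceil\ln(1+1/|v_k|)\rceil$. Write $y_k(\ell)$ for the output of the corrector with input $(x^k,\ell,K_k,N_k)$. Compute

$$a_j=-\Psi_{b_k+jh_k}\big(y_k(b_k+jh_k)\big),\qquad j=0,1,2.$$

If these numbers are positive and $a_1^2>a_0a_2$, put

$$\hat r_k=h_k\,\frac{\ln(a_1/a_0)}{\ln\big(a_1^2/(a_0a_2)\big)}. \tag{2.5}$$

If moreover $0<\hat r_k\le\Delta_k$, add $y_k(\ell_k)$ to $Y_k$, where

$$\ell_k=b_k-\hat r_k+\tfrac18\hat r_k^{\,1+1/K_k}.$$

Step 4 (probe): If $k$ is a power of 2, take $k$ linearization steps for $\psi^{b_k-1/k}$ from $x^k$, and add the result to $Y_k$.

Step 5: Let $x^{k+1}$ have the least objective value among $x^k+t_kd^k$ and the points $y\in Y_k\cap X$ with $\|y-x^k\|\le\Delta_k$. Put $\delta_k=b_k-f_0(x^{k+1})$. If

$$\delta_k\le\tfrac12\,\delta_{k-1}^{\,1+1/K_k}, \tag{2.6}$$

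set $K_{k+1}=K_k$; otherwise set $K_{k+1}=K_k+1$. Increase $k$ by one and go to Step 1.

**Remark 2.1** Without Steps 3 and 4, this is the BQW method. Root finding on a minimax value function is the principle of level-set methods [2]. Formula (2.5) is a difference form of Schröder's correction for a root of unknown multiplicity [17]. Quadratic models of all the constraints are used in [1]. In unconstrained problems, Davis, Drusvyatskiy and Jiang [7] overcome degeneracy in a related way, by alternating short steps toward a ravine with long steps along it.

**Proposition 2.1** *Algorithm 1 is well defined. If $v_k=0$, then $x^k$ is an FJ point. Otherwise $x^k+td^k\in X^s$ for all small $t>0$, $x^{k+1}\in X$, and*

$$\delta_k\ge\sigma t_k|\nabla f_0(x^k)^Td^k|\ge\sigma t_kc_0^k|v_k|>0. \tag{2.7}$$

Proof: The optimality conditions of (2.3) give multipliers $u_i^k\ge0$, $i\in I^0$, with

$$H_kd^k+\sum_{i\in I^0}u_i^k\nabla f_i(x^k)=0,\qquad \sum_{i\in I^0}c_i^ku_i^k=1. \tag{2.8}$$

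Summing the complementarity relations yields

$$-v_k=(d^k)^TH_kd^k+\sum_{i\in I}u_i^k|f_i(x^k)|. \tag{2.9}$$

If $v_k=0$, then $d^k=0$ and (1.2) follows. Otherwise $v_k<0$, and for $t\in(0,1]$,

$$\begin{aligned}f_i(x^k+td^k)&\le(1-t)f_i(x^k)+tc_i^kv_k+o(t),\quad i\in I,\\ f_0(x^k+td^k)-b_k-\sigma t\nabla f_0(x^k)^Td^k&\le(1-\sigma)tc_0^kv_k+o(t).\end{aligned} \tag{2.10}$$

Both right-hand sides are negative for small $t$. Hence Step 2 is finite, and Step 5 gives (2.7).

For a system $g$ and $w\in\Sigma$, put

$$P(y,w)=\sum_{i\in I^0}w_i\nabla g_i(y),\qquad e(y,w)=\sum_{i\in I^0}w_i\big(G(y)-g_i(y)\big)\ge0.$$

The optimality conditions of (2.2) give, in the same way, some $w\in\Sigma$ with

$$d=-P(y,w),\qquad -\zeta=\|P(y,w)\|^2+e(y,w). \tag{2.11}$$

If $\zeta=0$, then $d=0$ and $t=1$ is accepted. If $\zeta<0$, the search is finite because $G(y+td)\le G(y)+t\zeta+o(t)$. Q.E.D.

## 3. Global convergence

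From now on the run is infinite, and the parameters satisfy the assumptions of [5]. That is, for some constants $C_1,C_2>0$:

(A1) all the weights $c_i^k$ lie in a compact subinterval of $(0,\infty)$;

(A2) $\|H_k\|\le C_1$ for all $k$;

(A3) $d^TH_kd\ge C_2\|d\|^2$ for all $k$ and $d$.

**Definition 3.1** Let the data be $C^2$ and let $z$ be an FJ point. For $(\tau,u)\in M(z)$, put

$$S(z,u)=\{d\mid\nabla f_0(z)^Td=0,\ \ \nabla f_i(z)^Td=0\ \text{ for } i\in\operatorname{supp}(u)\}.$$

The point $z$ satisfies *FJ3-SSOSC* if $\nabla_x^2FJ(z,\tau,u)$ is positive definite on $S(z,u)$ for every $(\tau,u)\in M(z)$.

The condition FJ1-SSOSC of [5] asks for positive definiteness only on the cone of those $d\in S(z,u)$ with $\nabla f_i(z)^Td\le0$ for all $i\in I(z)$. When the gradients are merely locally Lipschitz, it asks this of every Clarke generalized Hessian. So FJ3-SSOSC implies FJ1-SSOSC, and the two agree if $\operatorname{supp}(u)=I(z)$ for every multiplier. We use the following result.

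**Lemma 3.1** ([5, Theorem 4.1]) *If the gradients are locally Lipschitz and an FJ point $z$ satisfies FJ1-SSOSC, then $z$ is isolated among the FJ points with objective value $f_0(z)$.*

The next proof adapts the argument of [5]. It does not depend on the contents of $Y_k$, so it also covers the BQW method.

**Theorem 3.1** *Let (A1)–(A3) hold. Along any convergent subsequence of $\{x^k\}$ we have $v_k\to0$ and $d^k\to0$, and the limit is an FJ point. If the gradients are locally Lipschitz and an accumulation point $z$ satisfies FJ1-SSOSC, then $x^k\to z$.*

Proof: Let $x^k\to z$ for $k\in\mathcal K$. Then $b_k\downarrow f_0(z)$, so $\delta_k\to0$. By (2.3) and (2.9),

$$C_2c_0^k\|d^k\|^2\le c_0^k|v_k|\le\|\nabla f_0(x^k)\|\,\|d^k\|,$$

so $d^k$ is bounded on $\mathcal K$. The terms $o(t)$ in (2.10) are therefore uniform in $k\in\mathcal K$. If $|v_k|$ were bounded away from zero on an infinite subset of $\mathcal K$, then $t_k$ would be too, and (2.7) would contradict $\delta_k\to0$. Thus $v_k\to0$ and $d^k\to0$ on $\mathcal K$. By (A1) and (2.8), the vectors $u^k$ are bounded and bounded away from zero. Taking limits in (2.8) and (2.9) gives (1.2).

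Under the additional hypotheses, Lemma 3.1 provides a closed ball about $z$ containing no other accumulation point. If the sequence did not converge to $z$, there would be infinitely many $k$ with $x^k$ in this ball and $x^{k+1}$ outside it. Along these indices $x^k\to z$, and hence $\|x^{k+1}-x^k\|\le\max\{\|d^k\|,\Delta_k\}\to0$. This is a contradiction. Q.E.D.

## 4. Local structure of the feasible set near an FJ point

In this section $z$ is an FJ point satisfying FJ3-SSOSC, and $f^*=f_0(z)$. We also assume:

(A4) the $f_i$ are $C^2$, and their restrictions to some closed ball about $z$ have subanalytic graphs.

Finally, we suppose that

$$z\text{ is a limit of points }x\in X^s\text{ with }f_0(x)>f^*. \tag{4.1}$$

By Proposition 2.1, (4.1) is automatic when $z$ is the limit of an infinite run. We write $\psi=\psi^{f^*}$ and $\Psi=\Psi_{f^*}$, so that $\Psi(z)=0$.

We need three standard facts about continuous functions with compact subanalytic graphs [4, 19].

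- This class is closed under linear combinations, finite maxima, minimization over a ball in some of the variables, and taking continuous partial derivatives.
- Every function in the class is Hölder continuous.
- A function of $s\in[0,s_0]$ in the class either vanishes for all small $s$, or has a Puiseux expansion $s^p\varphi(s^\eta)$ for small $s>0$. Here $p$ is rational, $1/\eta$ is a positive integer, and $\varphi$ is analytic at $0$ with $\varphi(0)\ne0$.

**Lemma 4.1** *If MFCQ fails at $z$, there is $\mu>0$ such that $|f_0(x)-f^*|\ge\mu\|x-z\|$ for all $x\in X$ near $z$.*

Proof: Take $(0,u)\in M(z)$. If the claim is false, there are feasible points $z^j\to z$, $z^j\ne z$, with $(z^j-z)/\|z^j-z\|\to d$ and $\nabla f_0(z)^Td=0$. Feasibility gives $\nabla f_i(z)^Td\le0$ for $i\in\operatorname{supp}(u)$. These are equalities, because $\sum u_i\nabla f_i(z)=0$. Thus $d\in S(z,u)$. But

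$$0\ge FJ(z^j,0,u)=\tfrac12(z^j-z)^T\nabla_x^2FJ(z,0,u)(z^j-z)+o(\|z^j-z\|^2),$$

which contradicts FJ3-SSOSC. Q.E.D.

Let $W$ be the compact set of all $w\in\Sigma$ with $\sum w_i\nabla\psi_i(z)=0$ and $\sum w_i\psi_i(z)=0$.

**Lemma 4.2** *The set $W$ is nonempty, and there are $\beta,\gamma>0$ such that*

$$\sum_{i\in I^0}w_i\Big[d^T\nabla^2\psi_i(z)d+\beta\big(\nabla\psi_i(z)^Td\big)^2\Big]\ge5\gamma\|d\|^2\qquad(w\in W,\ d\in\Re^n). \tag{4.2}$$

Proof: For $w\in\Sigma$, put $\tau=w_0-\sum_{i\in I}w_i$ and $u=(w_i)_{i\in I}$. Then

$$\sum_{i\in I^0}w_i\psi_i=\tau(f_0-f^*)+\sum_{i\in I}u_if_i. \tag{4.3}$$

Any FJ multiplier, scaled so that $\tau+2\sum u_i=1$, arises in this way from $w=(\tau+\sum u_i,\,u)\in W$. So $W\ne\emptyset$.

Conversely, let $w\in W$. The associated pair $(\tau,u)$ is nonzero and satisfies (1.2). We claim that $\tau\ge0$. Suppose that $\tau<0$, so that $u\ne0$. For any $(\tau',u')\in M(z)$, the pair

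$$\tau'(\tau,u)+|\tau|(\tau',u')=(0,\ \tau'u+|\tau|u')$$

is nonzero and belongs to $M(z)$. Hence Lemma 4.1 applies. By (1.2), the points $x$ of (4.1) then satisfy

$$0\ge\sum_{i\in I} u_if_i(x)=|\tau|(f_0(x)-f^*)+o(\|x-z\|)\ge|\tau|\mu\|x-z\|+o(\|x-z\|),$$

which is impossible. Therefore $(\tau,u)\in M(z)$ and $w_0=(1+\tau)/2>0$.

It follows that $\sum w_i(\nabla\psi_i(z)^Td)^2=0$ forces $d\in S(z,u)$. For such $d\neq0$, (4.3) and FJ3-SSOSC give $\sum w_i\,d^T\nabla^2\psi_i(z)d>0$.

If (4.2) failed with $\beta=j$ and $\gamma=1/j$ for every $j$, compactness would give $w\in W$ and a unit vector $d$ with $\sum w_i(\nabla\psi_i(z)^Td)^2=0$ and $\sum w_i\,d^T\nabla^2\psi_i(z)d\le0$. We have just excluded this. Q.E.D.

Given $\omega,R,\epsilon_0>0$, let $B$ be the closed ball of radius $R$ about $z$. We call a $C^2$ system $g$ *admissible* if, for all $i\in I^0$ and $x\in B$,

$$|g_i(z)-\psi_i(z)|\le\epsilon_0,\qquad\|\nabla g_i(z)-\nabla\psi_i(z)\|\le\epsilon_0,\qquad\|\nabla^2g_i(x)-\nabla^2\psi_i(z)\|\le\omega .$$

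Part (a) of the next lemma is a stability property of the kind studied by Kojima [11]. We derive all three parts from one inequality, using the convexification familiar from augmented Lagrangians.

**Lemma 4.3** *There are positive numbers $\omega\le\gamma/8$, $R$, $\epsilon_0$, $C$ and $q<1$ such that $B$ lies in the interior of the ball of (A4), $\psi$ is admissible, and every admissible $g$ has the following properties.*

(a) *$G$ has a minimizer $\bar x$ on $B$, and $G(y)-G(\bar x)\ge\gamma\|y-\bar x\|^2$ for $y\in B$. For $g=\psi$, $\bar x=z$.*

(b) *$G(y)-G(\bar x)\le C\big(\|P(y,w)\|^2+e(y,w)\big)$ for all $y\in B$ and $w\in\Sigma$.*

(c) *If $y\in B$ and $G(y)-G(\bar x)\le\epsilon_0$, the linearization step gives $y^+\in B$ with*

$$G(y^+)-G(\bar x)\le q\,\big(G(y)-G(\bar x)\big).$$

*The number of trial step lengths is bounded independently of $g$ and $y$.*

Proof: Let $\chi(t)=t+\beta t^2/2$ and $J=[-1/(2\beta),1/(2\beta)]$. On $J$ we have $\frac12\le\chi'\le2$. Consider $x\in B$ and $w\in\Sigma$ with

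$$\|P(x,w)\|+e(x,w)\le\omega, \tag{4.4}$$

and put $\Lambda(y)=\sum w_i\,\chi(g_i(y)-g_i(x))$. Then $\Lambda(x)=0$, $\nabla\Lambda(x)=P(x,w)$, and

$$\nabla^2\Lambda(y)=\sum w_i\Big[\big(1+\beta(g_i(y)-g_i(x))\big)\nabla^2g_i(y)+\beta\nabla g_i(y)\nabla g_i(y)^T\Big].$$

Let $\omega\to0$ with $R,\epsilon_0\le\omega$. The values, gradients and Hessians of admissible systems on $B$ tend uniformly to those of $\psi$ at $z$. Since $\Sigma$ is compact, the distance to $W$ of any $w$ satisfying (4.4) also tends uniformly to zero.

By (4.2), we can therefore fix $\omega\le\min\{1,\gamma/8\}$ so that the following holds for all $R,\epsilon_0\le\omega$. All differences $g_i(y)-g_i(x)$ and $G(y)-G(x)$ with $x,y\in B$ lie in $J$, and (4.4) implies that the eigenvalues of $\nabla^2\Lambda$ on $B$ are at least $4\gamma$. Next fix $R\le\omega$ so small that $\psi$ is admissible and $B$ lies in the interior of the ball of (A4). The number $\epsilon_0\le\omega/3$ will be reduced below.

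Since $g_i(y)-g_i(x)\le[G(y)-G(x)]+[G(x)-g_i(x)]$, the bounds on $\chi'$ give

$$\chi(g_i(y)-g_i(x))\le\chi(G(y)-G(x))+2\,[G(x)-g_i(x)].$$

Average these inequalities with the weights $w_i$ and use the strong convexity of $\Lambda$. Under (4.4), we obtain

$$\chi(G(y)-G(x))\ge P(x,w)^T(y-x)-2e(x,w)+2\gamma\|y-x\|^2,\qquad y\in B. \tag{4.5}$$

(a) Let $\bar x$ minimize $G$ on $B$. For $w\in W$ we have $\|P(z,w)\|\le\epsilon_0$ and $e(z,w)\le2\epsilon_0$. So (4.5), with $x=z$ and $y=\bar x$, gives $2\gamma\|\bar x-z\|^2\le5\epsilon_0$. When $g=\psi$, both residuals vanish and $\bar x=z$.

For small $\epsilon_0$ we have $\|\bar x-z\|\le R/4$. As $\bar x$ is interior, some $w\in\Sigma$ satisfies $P(\bar x,w)=0$ and $e(\bar x,w)=0$. Now apply (4.5) with $x=\bar x$, and use $\chi(t)\le2t$ for nonnegative $t\in J$.

(b) Suppose that $(x,w)$ satisfies (4.4). Take $y=\bar x$ in (4.5). The left side is at most $(G(\bar x)-G(x))/2$, and the right side is at least $-\|P\|^2/(8\gamma)-2e$. Hence

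$$G(x)-G(\bar x)\le\|P\|^2/(4\gamma)+4e.$$

If (4.4) fails, then $\|P\|^2+e\ge\omega^2/4$, while $G(x)-G(\bar x)\le1/(2\beta)$. So (b) holds with a constant $C\ge1$ independent of $\epsilon_0$.

(c) Let $L\ge1$ bound the gradients and Hessians of admissible systems on $B$, for all $\epsilon_0\le\omega$. Put $t_0=R/(2L)$. For small $\epsilon_0$, part (a) gives $\|y-\bar x\|\le R/4$, so $\|y-z\|\le R/2$. By (2.11), $\|d\|\le L$ and $\|d\|^2\le|\zeta|$. Thus for $0<t\le t_0$ we have $y+td\in B$ and

$$G(y+td)\le G(y)+t\zeta+\tfrac12Lt^2\|d\|^2\le G(y)+t\zeta/2.$$

The accepted step length is therefore at least $t_0/2$.

Taking $t=t_0$ also shows that $\|d\|^2\le|\zeta|\le2\epsilon_0/t_0$. For small $\epsilon_0$ this is at most $R^2/4$, so $y^+\in B$. Finally, (2.11) and (b) give

$$G(y^+)\le G(y)-\frac{t_0}4|\zeta|\le G(y)-\frac{t_0}{4C}\big(G(y)-G(\bar x)\big).$$

Take $q=1-t_0/(4C)$. Q.E.D.

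Define the *depth function* $\kappa$ and the *error* $E_s$ by

$$\kappa(s)=-\min_{y\in B}\Psi_{f^*+s}(y),\qquad E_s(y)=\Psi_{f^*+s}(y)+\kappa(s).$$

Then $\kappa(0)=0$ and $|\kappa(s)|\le|s|$. For $y\in B$, the definitions and Lemma 4.3(a) give $E_s(y)\ge0$ and

$$\gamma\|y-z\|^2\le\Psi(y)\le\Psi_{f^*+s}(y)+|s|,\qquad|E_s(y)-\Psi(y)|\le2|s|, \tag{4.6}$$

$$\Psi(y)\le|f_0(y)-f^*|\quad\text{if }y\in X. \tag{4.7}$$

**Lemma 4.4**

(a) *There are $p\ge1$, $\eta\in(0,1]$ and a function $\varphi$, analytic at $0$ with $\varphi(0)>0$, such that $\kappa(s)=s^p\varphi(s^\eta)$ for small $s>0$. In particular, $\lambda=\ln\kappa$ satisfies*

$$\lambda'(s)=\frac ps\big(1+O(s^\eta)\big),\qquad\lambda''(s)=-\frac p{s^2}\big(1+O(s^\eta)\big). \tag{4.8}$$

(b) *Either $f_0(x)\ge f^*+\gamma\|x-z\|^2$ for all $x\in\operatorname{cl}X^s$ near $z$, or there is $p'>0$ such that $\kappa(s)\ge|s|^{p'}$ for all $s<0$ near $0$.*

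Proof: If $y\in B\cap X^s$, then $\Psi_\ell(y)<0$ for all $\ell$ slightly larger than $f_0(y)$. Hence $\kappa(\ell-f^*)>0$ for these $\ell$. By (4.1), $\kappa$ is positive along a sequence $s\downarrow0$. Its Puiseux expansion gives (a), where $p\ge1$ because $|\kappa(s)|\le|s|$.

Suppose that the first alternative in (b) fails. By (4.6) and (4.7), there are points of $\operatorname{cl}X^s$, and hence of $X^s$, arbitrarily near $z$ with $f_0<f^*$. So $\kappa$ is positive along a sequence $s\uparrow0$. The Puiseux expansion of $s\mapsto\kappa(-s)$ gives the second alternative. Q.E.D.

We call $p$ the *order* of $z$. The algorithm does not need to know it. The last lemma of this section bounds the error of the corrector, uniformly in the level.

**Lemma 4.5** *There are $\epsilon_1>0$ and $\theta>1$ with the following property. Suppose that $|s|\le\epsilon_1$, $x\in B$, $E_s(x)\le\epsilon_1$ and $q^N\le1/3$. Then Lemma 4.3(c) applies to every linearization step of the corrector with input $(x,f^*+s,K,N)$. The output $y$ lies in $B$ and satisfies*

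$$E_s(y)\le q^N\ \ \text{(first order)},\qquad E_s(y)\le\max\{E_s(x)^{\theta^K},q^N\}\ \ \text{(second order)}.$$

Proof: Take $\epsilon_1\le\min\{\epsilon_0/2,1/3\}$. Then $\psi^{f^*+s}$ is admissible, and the first-order claim follows from Lemma 4.3(c).

For the second-order version, write $E=E_s$ and let $\bar x$ minimize $E$ on $B$. Consider a round that starts at $y\in B$ with $E(y)\le\epsilon_1$. Let $g$ be the Taylor system at $y$, and put $\tilde G=G+\kappa(s)$. By (4.6), $\gamma\|y-z\|^2\le3\epsilon_1$. Since $\nabla^2g_i=\nabla^2\psi_i(y)$, the system $g$ is admissible if $\epsilon_1$ is small.

For $y'\in B$, Lemma 4.3(a) applied to $\psi^{f^*+s}$ gives

$$\|y'-y\|^2\le\frac2\gamma\big(E(y')+E(y)\big). \tag{4.9}$$

Each $\nabla^2\psi_i$ varies by at most $2\omega\le\gamma/4$ on $B$, so

$$|\tilde G(y')-E(y')|\le\omega\|y'-y\|^2\le\tfrac14\big(E(y')+E(y)\big). \tag{4.10}$$

As $\tilde G(y)=E(y)$, it follows that $\tilde G(y)-\min_B\tilde G\le\frac54E(y)\le\epsilon_0$. By Lemma 4.3(c), the round ends at a point $y^+\in B$ with

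$$\tilde G(y^+)\le E(y),\qquad\tilde G(y^+)\le\tilde G(\bar x)+\tfrac54q^NE(y). \tag{4.11}$$

The first inequality and (4.10) give $E(y^+)\le2E(y)$.

The Hessians $\nabla^2\psi_i$ are Hölder continuous on $B$, with some exponent $\alpha>0$. Hence $|\tilde G(y')-E(y')|=O(\|y'-y\|^{2+\alpha})$. By (4.9), this is $O(E(y)^{1+\alpha/2})$ for both $y'=y^+$ and $y'=\bar x$, uniformly in $s$. Since $E(\bar x)=0$, the second inequality of (4.11) yields

$$E(y^+)\le\tfrac54q^NE(y)+O\big(E(y)^{1+\alpha/2}\big)\le\max\{3q^NE(y),\,E(y)^\theta\},$$

where $\theta=1+\alpha/4$ and $\epsilon_1$ is small.

In particular $E(y^+)\le E(y)$, so the argument applies to every round. If the first term attains the maximum in some round, the error is at most $q^N$ from then on. Otherwise the final error is at most $E(x)^{\theta^K}$. Q.E.D.

## 5. Superlinear convergence and minimality of the limit

Let (A1)–(A3) hold, and let $z$ be an accumulation point at which (A4) and FJ3-SSOSC hold. By Theorem 3.1, $x^k\to z$, $d^k\to0$ and $v_k\to0$, so Section 4 applies. Put

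$$r_k=f_0(x^k)-f^*>0.$$

For large $k$, (4.6) and (4.7) give

$$\gamma\|x^k-z\|^2\le r_k,\qquad E_s(x^k)\le r_k+2|s|. \tag{5.1}$$

**Lemma 5.1** *For both Algorithm 1 and the BQW method, $t_k$ is bounded away from zero, $|v_k|/r_k^p$ stays between two positive constants, and $r_k=O(k^{-1/p})$.*

Proof: It suffices to consider large $k$. Since $C_2\|d^k\|^2\le|v_k|$, the terms $o(t)$ in (2.10) are now $O(t^2|v_k|)$. Hence there are $\bar t\in(0,1]$ and $\mu'>0$, independent of $k$, such that every $t\in(0,\bar t]$ satisfies (2.4) and

$$f_0(x^k+td^k)\le b_k-2\mu't|v_k|,\qquad f_i(x^k+td^k)\le-2\mu't|v_k|,\quad i\in I. \tag{5.2}$$

Thus $t_k\ge\rho\bar t$. By (2.7), the quantities $|\nabla f_0(x^k)^Td^k|$, $|v_k|$ and $\|d^k\|^2$ are all $O(\delta_k)$, and $\delta_k\le r_k$.

We can therefore fix $t\in(0,\bar t]$, independent of $k$, so small that $y=x^k+td^k$ has $f_0(y)>f^*$. By (5.2), the level $\ell=f_0(y)+\mu't|v_k|$ lies in $(f^*,b_k)$, and $\Psi_\ell(y)\le-\mu't|v_k|$. So

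$$\mu't|v_k|\le\kappa(\ell-f^*)=O(r_k^p).$$

For the reverse bound, define $w\in\Sigma$ by

$$\nu=u_0^k+2\sum_{i\in I}u_i^k,\qquad w_0=\frac1\nu\sum_{i\in I^0}u_i^k,\qquad w_i=\frac{u_i^k}\nu\quad(i\in I).$$

By (A1) and (2.8), $\nu$ is bounded away from zero. For the admissible system $g=\psi^{b_k}$ we have

$$G(x^k)=0,\qquad P(x^k,w)=-\frac1\nu H_kd^k,\qquad e(x^k,w)=\frac1\nu\sum_{i\in I}u_i^k|f_i(x^k)|.$$

Lemma 4.3(b), (A2) and (2.9) give $\kappa(r_k)=O(|v_k|)$. Hence $r_k^p=O(|v_k|)$.

Finally, $r_k^p=O(\delta_k)$ is summable and decreasing, so $r_k^p=O(1/k)$. Q.E.D.

The next lemma will be used to show that $K_k$ cannot increase forever.

**Lemma 5.2** *If $K_k\to\infty$ in Algorithm 1, then $r_{k+1}\le\frac14r_k^{1+1/K_k}$ for all large $k$.*

Proof: Write $r=r_k$ and $h=h_k$. By Lemma 5.1, $h$ has the exact order $r^{2p}$, so $h=O(r^2)$. Also $q^{N_k}\le|v_k|^{K_k\ln(1/q)}$. Since $K_k\to\infty$, (5.1) and Lemma 4.5 give, for large $k$,

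$$0\le E_s\big(y_k(f^*+s)\big)\le r^{5p}\qquad\text{for all }s\in[0,2r]. \tag{5.3}$$

Thus $a_j=\kappa(r+jh)+O(r^{5p})>0$, and

$$\ln a_j=\lambda(r+jh)+O(r^{4p})=\lambda(r+jh)+O(h^2).$$

By the mean value theorem for first and second differences, together with (4.8),

$$\ln\frac{a_1}{a_0}=\frac{ph}r\big(1+O(r^\eta)\big),\qquad\ln\frac{a_1^2}{a_0a_2}=\frac{ph^2}{r^2}\big(1+O(r^\eta)\big).$$

So $\hat r_k$ is defined, and the unknown order cancels in (2.5):

$$\hat r_k=r+O(r^{1+\eta}).$$

As $r=O(k^{-1/p})$, we have $0<\hat r_k\le\Delta_k$ for large $k$. Eventually $1/K_k\le\eta/2$, and hence

$$s:=\ell_k-f^*=r-\hat r_k+\tfrac18\hat r_k^{\,1+1/K_k}=\big(\tfrac18+o(1)\big)r^{1+1/K_k}.$$

In particular $r^2/16\le s\le r$, so $\kappa(s)>r^{5p}$ for large $k$.

By (5.3), the point $y=y_k(\ell_k)$ satisfies $\Psi_{\ell_k}(y)<0$. By (2.1), it is feasible and $f_0(y)\le f^*+s$. By (4.6) and (5.1), $\|y-x^k\|\le2\sqrt{r/\gamma}$, which is at most $\Delta_k$ for large $k$. So $y$ takes part in Step 5, and $r_{k+1}\le s\le\frac14r^{1+1/K_k}$. Q.E.D.

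A *first-order evaluation* is the computation of all the $f_i$ and $\nabla f_i$ at one point. A *second-order evaluation* also includes the Hessians.

**Theorem 5.1** *Let Algorithm 1, with either corrector, generate an infinite sequence under (A1)–(A3). Suppose that (A4) and FJ3-SSOSC hold at an accumulation point $z$. Then $x^k\to z$, and the following statements hold without any CQ.*

(i) *The integers $K_k$ are eventually equal to a constant $K$. For all large $k$,*

$$r_{k+1}\le r_k^{1+1/K},\qquad\gamma\|x^k-z\|^2\le r_k.$$

*If MFCQ fails at $z$, then also $\|x^{k+1}-z\|=O(\|x^k-z\|^{1+1/K})$.*

(ii) *We have $f_0(x)\ge f_0(z)+\gamma\|x-z\|^2$ for all $x\in\operatorname{cl}X^s$ near $z$. In particular, if $X$ coincides with $\operatorname{cl}X^s$ near $z$, then $z$ is a strict local minimizer of (1.1).*

(iii) *As $\varepsilon\to0$, the iterates come within $\varepsilon$ of $z$, and stay there, after $O(\log(1/\varepsilon))$ convex QPs. This takes $O(\log(1/\varepsilon))$ first-order evaluations with the first-order corrector, and $O(\log\log(1/\varepsilon))$ second-order evaluations with the second-order corrector.*

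*The constants, including $K$, may depend on the problem and on the run.*

Proof: (i) Suppose that $K_k\to\infty$. For large $k$, Lemma 5.2 gives $\delta_{k-1}=r_{k-1}-r_k\ge\frac34r_{k-1}$. Using $K_{k-1}\le K_k$ and $r_{k-1}\le1$, we get

$$\delta_k\le r_k\le\tfrac14r_{k-1}^{1+1/K_k}\le\tfrac14\big(\tfrac43\big)^2\delta_{k-1}^{1+1/K_k}\le\tfrac12\delta_{k-1}^{1+1/K_k}.$$

So (2.6) holds for all large $k$ and $K_k$ stops increasing, a contradiction.

Hence $K_k=K$ eventually, which means that (2.6) holds eventually. In particular $\delta_{k+1}\le\delta_k/2$ for large $k$, and

$$r_{k+1}=\sum_{j\ge k+1}\delta_j\le2\delta_{k+1}\le\delta_k^{1+1/K}\le r_k^{1+1/K}.$$

The second inequality of (i) is (5.1). If MFCQ fails, Lemma 4.1 and the local Lipschitz continuity of $f_0$ keep $r_k/\|x^k-z\|$ between two positive constants. This gives the last claim.

(ii) Suppose not. Then the second alternative of Lemma 4.4(b) holds. Let $k$ be a large power of 2. The level used in Step 4 is $f^*+s$ with $s=r_k-1/k$. By (i), $r_k=o(1/k)$, so $-1/k\le s\le-1/(2k)$. By (5.1) and the first-order part of Lemma 4.5, the result $y$ of Step 4 lies in $B$ and satisfies

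$$\Psi_{f^*+s}(y)\le q^k-\kappa(s)\le q^k-(2k)^{-p'}<0.$$

By (2.1), $y\in X$ and $f_0(y)<f^*$. By (4.6) and (5.1), $\|y-x^k\|=O(k^{-1/2})$, which is at most $\Delta_k$ for large $k$. Step 5 then gives $f_0(x^{k+1})<f^*$. This is impossible, since $f_0(x^k)\downarrow f^*$.

(iii) Let $k_\varepsilon$ be the first index with $r_k\le\gamma\varepsilon^2$. For small $\varepsilon$, (5.1) gives $\|x^k-z\|\le\varepsilon$ for all $k\ge k_\varepsilon$. The numbers $\ln(1/r_k)$ eventually grow by a factor of at least $1+1/K$ per iteration, and they are less than $\ln(1/(\gamma\varepsilon^2))$ for $k<k_\varepsilon$. By Lemma 5.1, $N_k=O(\ln(1/r_k))$. Therefore

$$k_\varepsilon=O(\log\log(1/\varepsilon)),\qquad\sum_{k<k_\varepsilon}N_k=O(\log(1/\varepsilon)). \tag{5.4}$$

Every level used at iteration $k$ is within $\max\{2h_k,\Delta_k,1/k\}$ of $b_k$, and so tends to $f^*$. Also $N_k\to\infty$. By Lemmas 4.5 and 5.1, all line searches thus take a bounded number of trials.

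Steps 1, 2 and 5 cost one QP and $O(1)$ evaluations per iteration. Step 4 takes fewer than $2k_\varepsilon$ linearization steps in total. Step 3 calls the corrector at most four times per iteration. Each call solves at most $KN_k$ QPs, and uses $O(N_k)$ evaluations in the first-order version or at most $K+1$ in the second-order version. Now (5.4) gives (iii). Q.E.D.

No choice of weights and matrices within (A1)–(A3) gives the original method such a rate at a point of order $p>2$.

**Theorem 5.2** *Let the BQW method generate an infinite sequence under (A1)–(A3). Suppose that (A4) and FJ3-SSOSC hold at an accumulation point $z$ of order $p>2$. Then there is $\mu''>0$ such that*

$$\|x^k-z\|\ge\mu''k^{-2/(p-2)}\quad\text{for all large }k.$$

Proof: By (2.9) and Lemma 5.1,

$$r_k-r_{k+1}=O(\|d^k\|)=O(|v_k|^{1/2})=O(r_k^{p/2}).$$

Put $a=p/2-1>0$. Then $r_{k+1}/r_k\to1$, and

$$r_{k+1}^{-a}-r_k^{-a}\le a\,r_{k+1}^{-a-1}(r_k-r_{k+1})=O(1).$$

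So $r_k^{-a}=O(k)$. Since $r_k=O(\|x^k-z\|)$, the claim follows. Q.E.D.

**Example 5.1** We return to Example 1.1. Its feasible level sets are bounded and $z=0$ is its only FJ point [5], so every infinite run of either method converges to $z$. The multipliers are $(\tau,u)=(0,a,a)$ with $a>0$, and

$$\nabla_x^2FJ(z,\tau,u)=\operatorname{diag}(0,0,10a),\qquad S(z,u)=\{d\mid d_1=d_2=0\}.$$

Thus FJ3-SSOSC holds. FJ2-SSOSC fails, because it would also require positive curvature along $(0,-1,0)^T$.

If $\Psi_s(x)<0$, then $x$ is feasible, $0\le x_2\le f_0(x)\le s$, and

$$4\Psi_s(x)\ge2\psi_0^s(x)+\psi_1^s(x)+\psi_2^s(x)=5x_3^2-x_2^5\ge-s^5.$$

On the other hand, $x=(-t^5/2,t,0)^T$ and $s=f_0(x)+t^5/4$ give $\Psi_s(x)=-t^5/4$. Hence $\kappa(s)\sim s^5/4$ and $p=5$. To come within $\varepsilon$ of $z$, an infinite run of the BQW method therefore needs $\Omega(\varepsilon^{-3/2})$ iterations, while Algorithm 1 needs $O(\log\log(1/\varepsilon))$.

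**Example 5.2** In Example 1.2, $S(0,u)=\{0\}$, so FJ3-SSOSC holds at the origin. Take $c_0^k=c_1^k=H_k=1$ and $x^1=1$. For $0<x^k\le1$, the solution of (2.3) is

$$d^k=v_k=-\frac{(x^k)^2}{1+2x^k},$$

with multipliers $u_1^k=(1+d^k)/(1+2x^k)\in(0,1)$ and $u_0^k=1-u_1^k$. The unit step is accepted, so the BQW iterates decrease to $0$. Here $\operatorname{cl}X^s=\Re$, and Theorem 5.1(ii) shows that no infinite run of Algorithm 1 satisfying (A1)–(A3) accumulates at $0$.

**Remark 5.1** The rates above are asymptotic and assume exact arithmetic. The iterates $x^k$ are feasible, but the corrector, like the line search, may evaluate the data at infeasible points. If (A4) or FJ3-SSOSC fails, Theorem 3.1 still applies, but $K_k$ and the cost of an iteration may grow. We do not know whether a method based on convex QPs can attain the conclusions of Theorem 5.1 under (A4) and FJ1-SSOSC alone.
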